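# Can One Attack Attain the Bound? Tightness of Reward Certificates for Partition Aggregation in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition aggregation protects offline reinforcement learning (RL) from poisoning by letting $u$ subpolicies, trained on disjoint data, vote on each action. The reward certificate of COPA (Wu et al., 2022) is assembled one step at a time, but an attacker poisons only once. We ask how large a single attack must be to push the reward down to the bound certified for poisoning size $K$. Over a horizon $H$, COPA's three protocols give three different worst-case answers.

1. For per-state aggregation, size $2K+O(\sqrt{K\log H}+\log H)$ suffices. The factor 2 is sharp, and under the Satisfiability Hypothesis no polynomial-time certifier improves it.
2. For a fixed temporal window and two actions, the answer is $(4+o(1))KH$. A linear program added to the search removes this multiplicative loss.
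3. For dynamic windows, two actions and a fixed maximum window of at least 7, the answer is $\Theta(K\log(u/K))$, up to an additive $O(\log H)$.

## 1 Introduction

An offline RL agent learns from logged trajectories, some of which may come from an adversary. COPA (Wu et al., 2022) limits the damage by splitting the data, training one subpolicy per part, and aggregating their votes. It offers per-state aggregation (PARL), aggregation over a fixed window of recent states (TPARL), and aggregation over a dynamically chosen window (DPARL).

To certify reward, COPA-Search lists the actions that an attack of size $K$ could cause at each step. It then returns the worst trajectory made of listed actions. Different steps of this trajectory may need different attacks. A real attacker must keep the same subpolicies throughout, and under temporal aggregation its earlier votes stay in the window. So the bound may be unattainable even if every list is exact.

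**Tightness Criterion.** We measure this loss by the *realization size*: the size of the smallest attack that brings the reward down to the bound. Below that size the bound still holds, although the search may no longer certify it.

**Technical Contributions.**

- We prove that COPA-Search loses only a factor 2 for PARL, apart from terms in $\log H$. This is optimal in polynomial time under the Satisfiability Hypothesis, whereas quasi-polynomial time gives $1+\varepsilon$.
- We prove that the loss for TPARL is linear in the horizon, already for windows of length two. We also give a certifier whose loss is only additive.
- We prove that with two actions, dynamic windows replace the factor $H$ by $\log(u/K)$. The logarithm is necessary, and the bound fails for four actions.

## 2 Related Work

Partition aggregation was introduced for classification by Levine & Feizi (2021). Wu et al. (2022) show that their PARL action sets are exact and that exact TPARL action sets are NP-hard to compute. Both statements concern a single step. Liu et al. (2025) certify offline RL by a different route, based on differential privacy.

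That one attack must serve many predictions is the idea behind *collective* certification (Jia et al., 2022; Chen et al., 2022). Chen et al. give an exact integer program for voting classifiers, and Ghitu & Wicker (2026) adapt the approach to multi-turn text generation. These are the closest works. They measure the gain over per-prediction certificates experimentally. We know of no earlier worst-case determination of this gain for partition aggregation, nor of any analysis of it for overlapping windows.

The step-by-step relaxation resembles the use of rectangular uncertainty sets in robust MDPs (see Wiesemann et al., 2013). Our approximation scheme uses the sparse sampling idea of Althöfer (1994) and Lipton et al. (2003). The operator in our DPARL analysis is a one-sided relative of the discrete infinity Laplacian (Oberman, 2005).

## 3 Tightness Criterion for Reward Certification

**Setting.** An episode has steps $1,\dots,H$, with $H\ge2$, and there are $q\ge2$ actions. States include the step index. Environments are deterministic, as in COPA's reward certification, unless stated otherwise. The subpolicies are $\pi_1,\dots,\pi_u$, and $n_a(s)$ counts those that choose $a$ at $s$. We assume $1\le K\le u$. Asymptotic notation treats $q$ as fixed.

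**Aggregation Protocols.** The *count* of $a$ in window $W$ is the sum of $n_a$ over the last $\min\{W,t\}$ states at step $t$.

- PARL plays the action with the largest count in window 1.
- TPARL does the same in a fixed window $W$.
- DPARL chooses the window $W\le\min\{m,t\}$ that maximizes the difference between the two largest counts, divided by $W$. It plays the top action of that window. Here $m$ is COPA's $W_{\max}$.

Ties are broken by a fixed order.

**Definition 1 (Exact Certificate).** An *attack of size $n$* replaces at most $n$ subpolicies by arbitrary ones. Let $J^*_n$ be the least reward of the aggregated policy over these attacks.

This follows COPA's notion of tightness. The learner is a black box, so one inserted trajectory may change its subpolicy arbitrarily.

**Definition 2 (Search Bound).** An action is *possible* after a given state history if some attack of size $K$ makes the protocol play it there. Let $\underline J_K$ be the least reward obtainable by playing only possible actions.

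This is COPA-Search with exact action sets, so any loss is due to the search itself. Clearly $\underline J_K\le J^*_K$.

**Definition 3 (Realization Size).** Let $K^+=\min\{n: J^*_n\le\underline J_K\}$, with $\min\emptyset=\infty$.

## 4 Tightness Analysis of the Certification Process

**Overview of Theoretical Results.** Table 1 lists the bounds. The upper bounds for temporal protocols assume that the stated attack size is at most $u/2$. All proofs are in Appendix A.

*Table 1: Worst-case realization size.*

| Protocol | Upper bound | Lower bound |
|---|---|---|
| PARL | $2K+O(\sqrt{K\log H}+\log H)$ (Thm. 1) | $\max\{\frac{2KH}{H+2},\frac12\log_2H\}$ (Prop. 2) |
| TPARL | $(2q+o(1))KH$ (Thm. 6) | $(4-o(1))KH$ for $q=2$ (Prop. 7) |
| DPARL, $q=2$, fixed $m\ge7$ | $O(K\log\frac uK+\log H)$ (Thm. 9) | $\Omega(K\log\frac uK)$ (Prop. 10) |

### 4.1 Per-State Aggregation

**Theorem 1.** Let $0<\beta\le1$, $\Lambda=\ln(qH/\beta)$ and $n=\lceil 2K+2\sqrt{K\Lambda}+2\Lambda\rceil$. For PARL:

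(a) In a deterministic environment, $K^+\le n$, already for $\beta=1$.

(b) In a stochastic environment whose total rewards lie in an interval of length $R$, the expected rewards satisfy $J^*_n\le\underline J_K+\beta R$.

*Remark.* The attack uses a uniformly random set of subpolicies. If test inputs are treated as steps, the theorem also limits what collective certification can gain for partition aggregation in classification.

**Proposition 2.** For all $K$ and $H$, there is a two-action PARL instance with $K^+\ge2KH/(H+2)$, and one with $K^+>\frac12\log_2H$.

When the environment and the votes are given as tables, backward induction computes $\underline J_K$ in polynomial time. We next show that its factor is optimal among efficient methods. The Satisfiability Hypothesis (SH) of Stearns & Hunt (1990) says that for every $\epsilon>0$, CNF-SAT on inputs of length $L$ has no $O(2^{L^{1-\epsilon}})$-time algorithm.

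**Theorem 3.** Assume SH and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm computes, for tabular PARL instances, a number $V$ with
$$J^*_{\lfloor(2-\varepsilon)K\rfloor}\le V\le J^*_K.$$
This holds even with two actions, deterministic transitions and $K\ge H$.

For $K\ge H$, Theorem 1 gives the matching factor $2+o(1)$. More time removes the barrier.

**Theorem 4.** Let $\varepsilon\in(0,1)$. For tabular PARL instances with state set $\mathcal S$, possibly stochastic, a number $V$ with $J^*_{\lfloor(1+\varepsilon)K\rfloor}\le V\le J^*_K$ is computable in time $u^{O(\varepsilon^{-2}\log(q|\mathcal S|))}$ times a polynomial in the input size.

### 4.2 Temporal Aggregation

Overlapping windows require finer control of the votes. Along a trajectory, a *fractional attack of mass $k$* consists of $z\in[0,1]^u$ with $\sum_iz_i=k$, and numbers $v_{t,a}\ge0$ with $\sum_av_{t,a}=k$ for each $t$. Its vote counts are
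$$\hat n_a(s_t)=\sum_{i:\pi_i(s_t)=a}(1-z_i)+v_{t,a}.$$

Put $\Lambda=\ln(4qH)$. For $D\ge0$, let $\bar n>0$ solve $\bar n=k+q(D+2+\sqrt{3\bar n\Lambda})$, and define
$$\nu(k,D)=\bar n+\sqrt{3\bar n\Lambda}=k+qD+O\big(\sqrt{(k+D)\log H}+\log H\big).$$

**Lemma 5 (Simulation).** Fix a trajectory and a fractional attack of mass $k$. Suppose $\nu(k,D)\le u/2$, and put $p=(\bar n-k)/u\le1/2$. Let real numbers $\delta^a_t$ satisfy $\delta^a_0=0$, $\sum_a\delta^a_t=0$ and $|\delta^a_t-\delta^a_{t-1}|\le D$. Then some attack of size at most $\nu(k,D)$ has counts $\tilde n_a$ such that, for all $t$ and $a$,
$$\Big|\sum_{j\le t}\tilde n_a(s_j)-\Big((1-p)\sum_{j\le t}\hat n_a(s_j)+\frac{put}{q}+\delta^a_t\Big)\Big|<1.$$

Scaling all counts and adding a common term changes no decision. So the attacker can in effect add any perturbation $\delta$ with bounded increments.

**Theorem 6.** For TPARL, $K^+\le\nu\big(0,\lceil H/W\rceil(2KW+4)\big)$ whenever this number is at most $u/2$. As $K$ and $H/W$ tend to infinity, the bound is $(2q+o(1))KH$.

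**Proposition 7.** Let $W\ge2$, $L=\lfloor H/W\rfloor\ge2$ and $r=\lfloor\sqrt L\rfloor$. There is a two-action TPARL instance with $u=O(KH^{3/2})$ and
$$K^+\ge\frac{2r}{r+2}\big((L-r)(2KW-2)-K\big).$$
As $K$ and $H/W$ tend to infinity, this is $(4-o(1))KH$.

*Remark.* To reverse a decision, the attacker must outvote its own earlier votes. Repeated reversals make this cost accumulate.

**Certification with a Linear Program.** We run COPA-Search with any valid action sets and add one test. A branch is kept only if a single fractional attack of mass at most $K$ gives every action on the branch a maximal count in its window. This is a linear feasibility problem with $O(u+qH)$ variables and constraints. Let $J^{\rm LP}_K$ be the least reward of a surviving trajectory.

**Theorem 8.** For TPARL, $J^{\rm LP}_K\le J^*_K$. Moreover, $J^*_{\lfloor n\rfloor}\le J^{\rm LP}_K$ for
$$n=\nu(K,4\lceil H/W\rceil)=K+O\big(H/W+\sqrt{K\log H}+\log H\big),$$
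provided $n\le u/2$.

*Remark.* The test only removes branches, so it never weakens the bound, although the tree may still be exponentially large. The proof of Proposition 7 also applies to fractional attacks. On those instances, the test therefore multiplies the certified poisoning size by at least $(4-o(1))H$.

### 4.3 Dynamic Temporal Aggregation

DPARL also keeps old votes in its windows, so one might expect another factor $H$. With two actions this does not happen.

**Theorem 9.** There is an absolute constant $C$ such that, for DPARL with two actions and $m\ge2$,
$$K^+\le C\big(Km^6\log(u/K+m)+\log H\big)$$
whenever the right side is at most $u/2$.

*Proof sketch.* At each step, the attacker moves its cumulative perturbation as close to the middle of its recent range as the desired action permits. The perturbation stays extreme only when two windows that favor opposite actions are nearly tied. A long sequence of such ties forces the vote margins to grow geometrically backward in time. Since there are only $u$ subpolicies, the cost accumulates for only logarithmically many steps. The full proof is in Appendix A.6.

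**Proposition 10.** For $m\ge7$ and all $K,L\ge1$, there is a two-action DPARL instance with $H\le mL+5$, $u\le Km^{O(L)}$ and $K^+\ge2KL/7$. Thus $K^+=\Omega(K\log(u/K)/\log m)$.

**Proposition 11.** For even $K$ and even $H\ge4$, there is a four-action DPARL instance with $m=2$, $u=80KH$ and $K^+\ge K(H-2)/4$.

## 5 Conclusions

Exact action sets do not make a reward certificate exact. With two actions, COPA-Search loses a factor of $2$, $4H$ or $\Theta(\log(u/K))$ in poisoning size, depending on the protocol. The first loss is unavoidable in polynomial time under SH, and a linear program turns the second into an additive one.

These are worst-case results, and we report no experiments. The factor $m^6$ in Theorem 9 is not optimized. DPARL with three actions and temporal aggregation in stochastic environments remain open.

## A Proofs

### A.1 Common Tools

**Tables and leads.** The votes along a trajectory form a table, with a row per subpolicy and a column per step. With two actions $\pm$, the *lead* is $x_t=n_+(s_t)-n_-(s_t)$. We write $X_t=\sum_{j\le t}x_j$, with $X_0=0$. Tildes mark values after an attack. An attack of size $n$ changes each lead by at most $2n$.

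**Chains.** A table and a *target* action for each step define a chain environment. Playing the target earns 0 and advances along the chain. Any other action earns 1, and all later rewards are 0. An unspecified target is the clean action. If every target is possible, then $\underline J_K=0$, and $K^+$ is the least size of an attack forcing all targets.

**Lemma 12.** Let $x_1,\dots,x_r$ be integers of the same parity as $w\ge1$, with $r\max_t|x_t|\le w$. Some table with $w$ rows has these leads, and each of its rows votes for either action at most $r/2+1$ times.

*Proof.* Deal the $(w-x_t)/2$ negative votes of successive columns to the rows cyclically. Row totals differ by at most one, and their mean lies in $[(r-1)/2,(r+1)/2]$. So either action occurs at most $\lceil(r+1)/2\rceil\le r/2+1$ times in a row. ∎

**Concentration.** Let $\xi$ be a sum of independent $0/1$ variables with $\mathbb E\xi\le\bar n$, where $\bar n\ge3\Lambda$. Bernstein's inequality gives
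$$\Pr\big[|\xi-\mathbb E\xi|\ge\sqrt{3\bar n\Lambda}\big]\le2e^{-\Lambda}.\tag{1}$$

### A.2 Realization Size in PARL

*Proof of Theorem 1.* By backward induction, some deterministic policy $\mu$ plays only possible actions and attains $\underline J_K$. If $n\ge u$, replace every subpolicy by $\mu$. Otherwise, replace those in a uniformly random set $B$ of size $n$.

Fix a state $s$, let $b=\mu(s)$, and let $c\ne b$. If $n_c(s)<n_b(s)$, then $b$ still beats $c$. Suppose instead that $n_c(s)\ge n_b(s)$. Since $b$ is possible, raising its lead over $c$ by $2K$ is enough to beat $c$, including the tie-break. Our attack raises this lead by
$$G=\sum_{i\in B}\big(1-\mathbf 1[\pi_i(s)=b]+\mathbf 1[\pi_i(s)=c]\big).$$
The terms lie in $[0,2]$, and $\mathbb EG\ge n$. The choice of $n$ gives $(n-2K)^2\ge2n\Lambda$. By Hoeffding's (1963) inequality for sampling without replacement,
$$\Pr[G<2K]\le e^{-(n-2K)^2/(2n)}\le e^{-\Lambda}.$$

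Now draw a trajectory of $\mu$, independently of $B$. The poisoned policy disagrees with $\mu$ somewhere on it with probability at most $H(q-1)e^{-\Lambda}<\beta$. In a deterministic environment, some $B$ therefore reproduces the trajectory, which proves (a). For (b), couple the two runs until their first disagreement and average over $B$. ∎

*Proof of Proposition 2.* Both instances are chains with every target equal to $+$.

For the first, apply Lemma 12 with $r=H$, $w=2KH+1$ and $x_t=1-2K$. Each target is possible. An attack forcing all of them contains $K$ negative voters of every column. Its size $n$ therefore satisfies $n(H/2+1)\ge KH$.

For the second, let $r=\lfloor\frac12\log_2H\rfloor$ and take $2r+1$ rows. Let every $(r+1)$-subset of rows be the set of negative voters of some column. This needs $\binom{2r+1}{r}\le4^r\le H$ columns, and we repeat columns to reach $H$. One changed vote reverses any column. However, any $r$ rows miss the negative voters of some column, so $K^+\ge r+1$. If $K>2r+1$, the first instance already gives $K^+\ge K>r$. ∎

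### A.3 Complexity of Improving the Factor Two

We use the following result. *Under SH, for every constant $\gamma>0$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\gamma\binom k2$ edges.* Manurangsi (2017) proved this under ETH. His 2026 strengthening holds under SH; see MIT Hardness Group (2026, Theorem 2.4 and Section 5).

*Proof of Theorem 3.* Take a graph with $N$ vertices. We may assume $k\ge16/\varepsilon$, since bounded $k$ can be handled by enumeration. Set
$$r=\lceil8/\varepsilon\rceil,\qquad K=kN,\qquad u=(2r+2)N^2+1.$$
Assign $N$ separate rows to each vertex. Let $S_v$ be the rows assigned to $v$ and its neighbors.

The episode has a block of $r$ steps for each vertex, so $H=rN\le K$. A block earns 1 if $+$ is played in it at least once, and earns 0 otherwise. Two states per step suffice to implement this, and the votes depend only on the step.

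In block $v$, all rows of $S_v$ vote $+$. Fill the other $u-|S_v|$ rows by Lemma 12 with leads $2K-1-|S_v|$. Every column then has total lead $2K-1$.

If there is a $k$-clique, let its $K$ rows always vote $-$. The blocks of the clique earn nothing, so $J^*_K\le N-k$.

Conversely, suppose an attack on a set $B$ with $|B|\le(2-\varepsilon)K$ makes a set $T$ of $k$ blocks earn nothing. For $v\in T$, every column of block $v$ has at least $K$ positive voters in $B$. Hence
$$rK\le r|B\cap S_v|+(r/2+1)|B|,\qquad\text{so}\qquad|B\cap S_v|\ge\varepsilon K/4.$$
Let $z_w$ be the fraction of the rows of vertex $w$ that lie in $B$. Let $d_w$ count the vertices of $T$ equal or adjacent to $w$. Then $\sum_wz_w\le2k$ and $\sum_wz_wd_w\ge\varepsilon k^2/4$.

The set $U$ of $k$ vertices with largest $d_w$ thus has $\sum_{w\in U}d_w\ge\varepsilon k^2/8$. So $T\cup U$ spans at least $(\varepsilon k^2/8-k)/2\ge\varepsilon k^2/32$ edges. A random $k$-subset of $T\cup U$ keeps each edge with probability at least $1/6$. Some $k$ vertices therefore span more than $\frac{\varepsilon}{100}\binom k2$ edges.

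Testing whether $V\le N-k$ now solves the distinguishing problem for $\gamma=\varepsilon/100$. ∎

*Proof of Theorem 4.* Put $\eta=\varepsilon/9$ and $\Lambda=\ln(4q|\mathcal S|)$. If $K<6\Lambda/\eta^2$, enumerate all sets of $K$ subpolicies. For each set, minimize the reward by backward induction over the actions that it can force. This gives $J^*_K$ exactly.

Otherwise, write $g_z(s,a)=\sum_{i:\pi_i(s)=a}z_i$ for $z\in[0,1]^u$. Enumerate all multisets of $\lceil\Lambda/\eta^2\rceil$ subpolicies. For each, let $g(s,a)$ be $K$ times the fraction of the multiset that votes $a$ at $s$. Keep $g$ if linear programming finds $z\in[0,1]^u$ with $\sum_iz_i=K$ and $\|g-g_z\|_\infty\le\eta K$.

For each kept $g$, allow action $b$ at $s$ if
$$\big(n_c(s)-g(s,c)\big)-\big(n_b(s)-g(s,b)\big)\le K+2\eta K\quad\text{for all }c.$$
Some action is always allowed. Minimize the reward over allowed actions, and let $V$ be the least value over all kept $g$.

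*Soundness.* Let $B$ be the set used by an optimal attack, padded to size $K$. By Hoeffding's inequality and a union bound, some multiset drawn from $B$ has $\|g-g_{\mathbf 1_B}\|_\infty\le\eta K$. This $g$ is kept, and it allows every action that $B$ can force. So $V\le J^*_K$.

*Realization.* Let $g$, $z$ and a policy $\mu$ attain $V$. Put $p=8\eta K/u$. Include each $i$ in $B$ independently with probability $z_i+p(1-z_i)$, and replace the members of $B$ by $\mu$. Then $\mathbb E|B|=(1-p)K+8\eta K\le2K$. At any state, the expected lead of $\mu(s)$ over any rival is at least
$$-(1-p)(K+4\eta K)+\mathbb E|B|\ge4\eta K.$$
Apply (1) with $\bar n=2K$ to $|B|$ and to all $q|\mathcal S|$ counts of removed votes. With positive probability, each is within $\eta K$ of its mean. Then all these leads are at least $\eta K$, and $|B|\le(1+\varepsilon)K$. The poisoned policy equals $\mu$. ∎

### A.4 Simulation of Perturbations

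*Proof of Lemma 5.* For each $t$, the $q$ desired cumulative counts sum to the integer $ut$. Round each up or down while preserving this sum. Let $c^a_t$ be the difference of the rounded values at $t$ and $t-1$. Then $\sum_ac^a_t=u$, and
$$c^a_t\ge(1-p)\hat n_a(s_t)+pu/q-D-2=(1-p)\hat n_a(s_t)+\sqrt{3\bar n\Lambda}.$$

Include each $i$ in $B$ independently with probability $z_i+p(1-z_i)$. We have $\mathbb E|B|\le\bar n$ and $\bar n\ge3\Lambda$. The expected number of rows outside $B$ that vote $a$ at $s_t$ is at most $(1-p)\hat n_a(s_t)$.

Apply (1) to $|B|$ and to the $qH$ counts of removed votes. Since $2(qH+1)e^{-\Lambda}<1$, some $B$ has size at most $\nu(k,D)$ and leaves at most $c^a_t$ votes for every $a$ and $t$. At each step, the shortfalls are nonnegative integers summing to $|B|$. Let the members of $B$ supply them. The states $s_t$ are distinct, so this defines valid subpolicies. ∎

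### A.5 Realization Size in TPARL

*Proof of Theorems 6 and 8.* Fix a trajectory with actions $a_t$ and a fractional attack of mass $k$. Suppose that under this attack, each $a_t$ trails every rival by at most $d\ge0$ in its window. Set $\delta^a_t=0$ for $t\le0$, and
$$\delta^a_t=\delta^a_{t-W}+(d+4)\big(\mathbf 1[a=a_t]-1/q\big).$$
All these values lie in an interval of length $D=\lceil H/W\rceil(d+4)$, so their increments are at most $D$.

Apply Lemma 5. Before rounding, $a_t$ leads each rival in its window by at least $-(1-p)d+d+4\ge4$. This lead involves four cumulative counts, so rounding changes it by less than 4. Hence an attack of size at most $\nu(k,D)$ forces the whole trajectory.

For Theorem 6, take a trajectory attaining $\underline J_K$, with $k=0$ and $d=2KW$. For Theorem 8, take one attaining $J^{\rm LP}_K$, with its fractional attack and $d=0$; note that $\nu$ increases with $k$. Finally, $J^{\rm LP}_K\le J^*_K$ because every attack is also a fractional attack. ∎

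*Proof of Proposition 7.* Put $c=2KW-2$. For $1\le j\le L$, set
$$X_{jW-1}=(j-1)c,\qquad X_{jW}=-(j-1)c,$$
and set $X_t=0$ elsewhere. The targets are $-$ at step $jW-1$ and $+$ at step $jW$.

All leads are even and at most $2Lc$ in absolute value. Use $K$ rows that always vote $+$, $K$ that always vote $-$, and $2rLc$ further rows that realize the leads. In the columns $jW$ with $j>L-r$, fill these further rows by Lemma 12.

For $j=1$, both targets are tied in their windows. For $j\ge2$, each trails by $c<2KW$ in a full window. Reversing $K$ constant rows therefore makes any one target win, so every target is possible.

Now suppose an attack of size $n$ forces all targets. Summing the window inequalities along each of the two residue classes gives $\tilde X_{jW}\ge0\ge\tilde X_{jW-1}$. Thus $\tilde x_{jW}\ge0$, whereas $x_{jW}=-2(j-1)c$. The attack must contain at least $(j-1)c$ negative voters of column $jW$. Summing over the last $r$ values of $j$ gives
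$$r(L-r)c\le rK+n(r/2+1),$$
which is the claim. ∎

### A.6 Upper Bound for DPARL

The *slopes* of a sequence $X$ at $t$ are the numbers $(X_t-X_{t-W})/W$ for $1\le W\le\min\{m,t\}$. Let $F_t(X)$ be the largest slope plus the smallest.

With two actions, DPARL plays the sign of a slope of largest absolute value. So it plays $\sigma\in\{\pm1\}$ if $\sigma F_t>0$, and only if $\sigma F_t\ge0$.

**Lemma 13.** Let $m\ge2$. Suppose a real sequence $X$ and signs $\sigma_t$ satisfy $|X_t-X_{t-1}|\le U$ and $\sigma_tF_t(X)\ge-1$ for all $t$. Then some $\delta$ with $\delta_0=0$ satisfies, for all $t$,
$$\sigma_tF_t(X+\delta)\ge1,\qquad|\delta_t-\delta_{t-1}|=O(m^6\log(U+m)).$$

*Proof.*

**Step 1: Construction.** Write $Y=X+\delta$ and $I_t=\{\max(0,t-m),\dots,t-1\}$. Let $M_t$ be the maximum of $\delta$ on $I_t$, and let $M_t-Z_t$ be its minimum.

As a function of $\delta_t$, the value $F_t(Y)$ is continuous, strictly increasing and unbounded in both directions. So the condition $\sigma_tF_t(Y)\ge1$ defines a closed half-line. Choose $\delta_t$ in it closest to the midpoint $M_t-Z_t/2$.

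If $\sigma_t=1$, the half-line contains $M_t+m$, because this choice raises every slope of $X$ by at least 1. The case $\sigma_t=-1$ is symmetric. Hence $\delta_t\in[M_t-Z_t-m,\,M_t+m]$.

In one step, therefore, $M_t$ and $Z_t$ each rise by at most $m$, and $M_t-Z_t$ falls by at most $m$. Also $|\delta_t-\delta_{t-1}|\le Z_t+m$. Set
$$\ell=\lfloor\log_2(U+10m)\rfloor+1,\qquad T=8m^3\ell,\qquad E=4mT,\qquad Z=40m^2E.$$
It suffices to show that $Z_t\le Z$ for all $t$.

**Step 2: A long interval of large range.** Suppose $t^*$ is the first step with $Z_{t^*}>Z$. Since $Z_1=0$, we have $t^*>Z/m>T$. On $\mathcal T=\{t^*-T,\dots,t^*\}$,
$$Z/2\le Z-mT\le Z_t\le Z+m.$$
For $t\le t'$ in $\mathcal T$, Step 1 then gives $M_t-2mT-m\le M_{t'}\le M_t+mT$. Define the *depth*
$$\eta_j=3m+\max_{t\in\mathcal T}M_t-\delta_j.$$
For every $t\in\mathcal T$, the following hold.

(i) $\eta_j\ge2m$ for all $j\in I_t\cup\{t\}$.

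(ii) $I_t$ contains an index of depth at most $E$ and an index of depth at least $Z/2$.

(iii) If $\eta_t<Z/4$, then $\delta_t$ is above the midpoint. Hence $\sigma_t=1$ and $F_t(Y)=1$.

Let $\alpha_W$ and $\beta_W$ be the slopes of $X$ and $Y$ at $t$, and let $h_t=\max_W|\beta_W|$. We have
$$\beta_W-\alpha_W=(\eta_{t-W}-\eta_t)/W\ge-\eta_t.\tag{2}$$
In case (iii), $\max_W\beta_W=h_t$ and $\min_W\beta_W=1-h_t$.

**Step 3: Small depth implies a large slope.** Let $t\in\mathcal T$ have $\eta_t\le E$. By (2), every $\alpha_W$ is at most $h_t+E$. By (ii), one of them is at most $h_t+E-Z/(2m)$. Since $\sigma_t=1$,
$$-1\le F_t(X)\le2h_t+2E-Z/(2m).$$
It follows that
$$h_t\ge8mE=Z/(5m).\tag{3}$$

**Step 4: Large slopes grow backward in time.** Call $t\in\mathcal T$ *steep* if $\eta_t<Z/4$ and $h_t\ge3m\eta_t$. We claim that for steep $t$, there are $W\in\{1,\dots,m\}$ and $\phi\in[1+1/m,2)$ with
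$$\eta_{t-W}\le\phi\,\eta_t,\qquad h_{t-W}\ge\phi\,h_t.\tag{4}$$

Let $W_1$ maximize $\alpha_W$, and let $W_2$ minimize $\beta_W$. Then
$$\beta_{W_1}+\beta_{W_2}\le1,\qquad\alpha_{W_1}+\alpha_{W_2}\ge-1.\tag{5}$$
We know that $\beta_{W_2}=1-h_t$. So (2), (5) and (i) give $\beta_{W_1}\ge h_t-2-2\eta_t\ge h_t-3\eta_t$. These two slopes therefore have opposite signs and absolute values at least $(1-1/m)h_t$. In particular, $W_1\ne W_2$. Rename them as $W<W'$, and put $\phi=1+W/W'$.

Subtracting the inequalities in (5) and using (2) gives
$$\frac{\eta_{t-W}-\eta_t}{W}+\frac{\eta_{t-W'}-\eta_t}{W'}\le2.$$
By (i), $\eta_{t-W'}/W'\ge2$. The first part of (4) follows.

For the second part, use the window $W'-W$ at step $t-W$:
$$h_{t-W}\ge\frac{|W'\beta_{W'}-W\beta_W|}{W'-W}\ge\Big(1-\frac1m\Big)h_t\,\frac{1+W/W'}{1-W/W'}\ge\phi\,h_t.$$

**Step 5: Doubling.** Start from an index $t$ of depth at most $E$. It is steep by (3). Assume for now that all indices used below lie in $\mathcal T$.

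Apply (4) repeatedly, until the product of the factors $\phi$ first reaches $4m$. The product stays below $8m$, so all depths stay below $8mE<Z/4$. The ratio $h/\eta$ does not decrease. Every index visited is therefore steep, and the iteration is valid. After at most $m\lceil\log_24m\rceil\le2m^2$ moves, we reach $t'$ with $h_{t'}\ge4mh_t$.

A slope is an average of increments. So some $j\in(t'-m,t']$ has $|Y_j-Y_{j-1}|\ge h_{t'}$. By (ii) applied to $I_{j+m}$, some $t''\in[j,j+m-1]$ has depth at most $E$. Moreover,
$$|Y_j-Y_{j-1}|\le|Y_{t''}-Y_j|+|Y_{t''}-Y_{j-1}|\le2mh_{t''}.$$
Thus $h_{t''}\ge2h_t$, and we can restart from $t''$.

All indices used in one round are within $3m^3$ of its start. If we begin in $I_{t^*-T/2}$, then $\ell$ rounds stay inside $\mathcal T$, because $3m^3\ell+m\le T/2$. By (3), they end at an index with
$$h\ge2^\ell Z/(5m)>U+2Z.$$
But every increment of $Y$ up to step $t^*$ has absolute value at most $U+Z+2m$. This is a contradiction. ∎

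*Proof of Theorem 9.* Take a trajectory attaining $\underline J_K$, with actions $\sigma_t$. An attack of size $K$ moves each slope by at most $2K$, so $\sigma_tF_t(X)\ge-4K$.

Apply Lemma 13 to $X/(16K)$ and rescale. We obtain $\delta$ with $\sigma_tF_t(X+\delta)\ge16K$ and with increments at most $D=O(Km^6\log(u/K+m))$.

Now apply Lemma 5 with $k=0$ and $\delta^\pm=\pm(1-p)\delta/2$. It gives an attack of size $O(D+\log H)$ with $|\tilde X_t-(1-p)(X_t+\delta_t)|<2$ for all $t$. These errors change each slope by less than 4. Hence
$$\sigma_tF_t(\tilde X)>16K(1-p)-8\ge0,$$
and the attack forces the trajectory. ∎

### A.7 Lower Bounds for DPARL

*Proof of Proposition 10.* We build two interleaved sequences of near-ties, and make the attacker push them in opposite directions.

**Exact ties.** Put $g=m-1\ge6$, $\lambda=-1/(4g^2-1)$ and $A=20KL(4g^2-1)^L$. For $0\le k\le L$, define
$$t^+_k=kg+1,\quad A^+_k=2gA\lambda^k,\qquad t^-_k=kg+4,\quad A^-_k=A\lambda^k.$$
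Call $(t^\sigma_k,t^\sigma_k+1)$ the *pair* $(\sigma,k)$, and let $H=Lg+5$. Let $X^0$ take the values $(2g+1)A^\sigma_k$ and $-(2g-1)A^\sigma_k$ on this pair, and let it vanish outside the pairs.

Consider a step $t$ of pair $(\sigma,k+1)$, and put $a=|A^\sigma_k|\ge20KL$. By substitution, the two slopes from $t$ to pair $(\sigma,k)$ are $\pm\frac{4g}{2g-1}a$ at the first step of the pair, and $\pm\frac{4g}{2g+1}a$ at the second. Their absolute value is at least $24a/13$.

The only other pair in reach is the intervening pair of the opposite sign. Its entries have absolute value at most $\frac{2g}{2g-1}a\le12a/11$. The entries of the current pair have absolute value at most $a/(2g-1)\le a/11$. So all other slopes at $t$ have absolute value at most $13a/11$.

Let $e$ be any sequence whose slopes have absolute value at most $6KL\le0.3a$. Since $24/13-13/11>0.6$, the same two windows $W,W'\ge5$ are extreme for $X^0+e$. Hence
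$$F_t(X^0+e)=\frac{e_t-e_{t-W}}{W}+\frac{e_t-e_{t-W'}}{W'},\tag{6}$$
where $t-W$ and $t-W'$ form pair $(\sigma,k)$.

**The instance.** Let $e=-2\sigma Kk$ on pair $(\sigma,k)$, and $e=0$ elsewhere. Its slopes have absolute value at most $4KL$. Put $X=X^0+e$. All leads are even, so $Km^{O(L)}$ rows realize them, including $K$ constant rows of each sign.

The target on pair $(\sigma,k)$ is $\sigma$, for $k\ge1$. By (6), $\sigma F_t(X)\ge-4K/5$ at these steps. Reversing $K$ constant rows raises $\sigma F_t$ by $4K$. So every target is possible.

**The cost.** Suppose an attack of size $n\le KL$ forces all targets; larger attacks already satisfy the claimed bound. Then (6) applies to $\tilde e=\tilde X-X^0$.

On each positive pair, $\tilde e$ is at least its minimum on the preceding positive pair. On each negative pair, it is at most its maximum on the preceding negative pair. The increments of $\tilde e-e$ have absolute value at most $2n$, and $e$ vanishes on steps $1,\dots,5$. Therefore
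$$-8n\le\min(\tilde e_1,\tilde e_2)-\max(\tilde e_4,\tilde e_5)\le\tilde e_{Lg+1}-\tilde e_{Lg+4}\le-4KL+6n.$$
This gives $n\ge2KL/7$. ∎

*Proof of Proposition 11.* Let $Z=10KH$ and $u=8Z$. Give each of the actions $a,b,c,d$ a base count of $(u-Z-2Kt)/4$ at step $t$. Add the offsets
$$(0,\ Z+Kt,\ Z+Kt,\ -Z)\ \text{ for even }t,\qquad(Z+Kt,\ 0,\ -Z,\ Z+Kt)\ \text{ for odd }t.$$
The counts are integers, exceed $K$, and sum to $u$. We can therefore include $K$ rows that always vote $a$ and $K$ that always vote $b$. For $t\ge2$, the target is $a$ at even steps and $b$ at odd steps.

At an even step, switch the constant $b$-rows to $a$. Window 1 then has margin $K$, and window 2 favors $a$ with average margin $3K/2$. Odd steps are symmetric, so every target is possible.

Under an attack of size $n\le KH$, a target cannot be the top action of window 1. It must therefore be a top action of window 2. Let $x_t$ be the lead of $a$ over $b$. Forcing all targets requires $\tilde x_t+\tilde x_{t-1}\ge0$ at even $t$, and $\tilde x_t+\tilde x_{t-1}\le0$ at odd $t\ge3$. Hence $\tilde x_H\ge\tilde x_2$. Since $x_H-x_2=-K(H-2)$, we obtain $4n\ge K(H-2)$. ∎
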